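# Personalized Federated Reinforcement Learning via Policy-Gradient Adaptation: The Exact Order of the Heterogeneity Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

In MAML-based personalized federated reinforcement learning, agents share an initialization and adapt it by policy-gradient steps on their own Markov decision processes (MDPs). We determine how close such adaptation can bring each agent to its own optimum. If rewards differ by $\varepsilon$ and transition probabilities by a relative amount $\zeta$, a shared policy loses $\Theta(\varepsilon+\zeta)$. We prove that after $\nu$ exact gradient steps, with the best policy class, initialization and step size, the worst-case loss is

$$\Theta\big(\zeta^{\nu}(\varepsilon+\zeta)\big).$$

This holds for every fixed horizon greater than $\nu$, with constants independent of the numbers of states and actions. The upper bound uses an explicit policy class that can be built in one communication round. The lower bound holds for every architecture, even with an exact critic. When dynamics are unrestricted, we construct for each $\nu$ a population in which every agent can reach a goal with probability near one, yet every $\nu$-step scheme succeeds with average probability near zero.

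**Keywords:** Federated reinforcement learning; personalization; MAML; heterogeneity bias; policy gradient; lower bounds

## 1 Introduction

Robots on different floors of a warehouse, or controllers attached to different plants, face decision problems that are similar but not equal. Federated reinforcement learning (FRL) lets such agents pool their experience through a server. When the collaboration ends in one shared policy or value function, the guarantees contain a *heterogeneity bias*: an error that grows with the differences between environments and that more data does not remove [2–4].

Beikmohammadi, Khirirat and Magnússon [1] address this with model-agnostic meta-learning (MAML) [5, 6]. The agents share only an initialization $\theta$, and agent $i$ deploys $\theta+\alpha\nabla J_i(\theta)$. Their algorithm finds a stationary point of the average post-adaptation return without any assumption on heterogeneity.

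**The gap.** Stationarity does not say whether the bias has been removed. Even a global maximizer of the meta-objective might leave it intact. In supervised learning, one gradient step on a sufficiently deep network can approximate any learning algorithm [7], which suggests that a rich policy class should suffice. We show that this is true when only rewards differ and false when transitions differ, and we find the exact order of what remains.

**Three obstacles to a lower bound.** *(i) The scheme is chosen after the population.* One distribution over MDPs must defeat all schemes, so an adversary that reacts to a fixed algorithm is not enough. *(ii) Gradients are exact.* An architecture can magnify arbitrarily small signals, so information cannot be hidden behind noise or rare events. *(iii) A gradient spans the whole horizon.* Unlike a Bellman backup, it carries information across all time steps at once.

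**Contributions.** Our main result is the rate $\zeta^\nu(\varepsilon+\zeta)$ (Theorem 1). The upper bound holds for every agent, including those absent from training (Theorem 2, Corollary 1). The lower bound covers every procedure that evaluates $\nu$ policies exactly (Theorem 3). Without a heterogeneity assumption, no fixed number of steps secures any fixed fraction of the optimum (Theorem 4), although a single policy Hessian would determine an optimal policy (Proposition 1). Finally, one step with log-linear policies gives no improvement in order over a shared policy (Proposition 2).

*Table 1: The closest guarantees.*

| | Adaptation | Guarantee |
|---|---|---|
| Shared-model FRL [2–4] | none | error of first order in the heterogeneity |
| Per-FedAvg-PG [1], SG-MRL [8] | gradient steps | stationarity |
| Wang et al. [9] | one proximal step | gap to the best initialization |
| Xu and Zhu [10] | one regularized update | gap to each task's optimum, bounded by the spread of the optimal policies |
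| **This paper** | $\nu$ gradient steps | gap to each agent's optimum, with matching lower bound |

**Related work.** **Meta-RL.** The closest result is [10], which uses our comparator. Its bound depends on distances between optimal policies, which can be large for arbitrarily close MDPs. The importance of depth for MAML was observed in [11]. **Planning with an approximate model.** Operator splitting value iteration [12] repeatedly plans in an approximate model with a corrected reward, and contracts at a rate proportional to the model error; see also [13]. Our upper bound uses this idea. We obtain the correction from a plain policy gradient, using reward shaping [14] and a planner inside the policy [15]. Using parameter blocks as memory follows [16]. **Lower bounds.** The bounds of [17, 18] concern specific classes of planning iterations. Ours is information-theoretic and distributional. It uses Gaussian conditioning [19], tracks overlaps as in [20], and exploits a nonlinearity without low-degree Hermite terms, in the spirit of [21].

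## 2 Problem setup

Complete proofs are in Appendix A. The letters $c,C$ denote positive absolute constants.

### 2.1 Per-agent MDPs and policy gradients

Agents share finite state and action spaces, and each has its own MDP $\mathcal M=(\mu,P,r)$. States include the time index, so $\mathcal S=\mathcal S_0\sqcup\dots\sqcup\mathcal S_H$. Episodes start in $\mathcal S_0$, advance one layer per step, and contain $L:=H+1$ decisions. We set $P=0$ on the last layer. Any discount factor is absorbed into the rewards.

For a policy $\pi$, let $J(\pi)$ be its return and $d^\pi(s)$ its probability of visiting $s$. Let $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ be its value, action-value and advantage functions. Stars denote optimal quantities. For a differentiable policy class $\pi=\pi(\cdot|\cdot;\theta)$,

$$\nabla J(\theta)=\sum_{s,a}d^{\pi}(s)\,Q^{\pi}(s,a)\,\nabla\pi(a|s;\theta).\tag{1}$$

We also use the performance difference identity [22]:

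$$V^{\pi'}(s)-V^\pi(s)=\mathbb E^{\pi'}_s\sum_h A^\pi(s_h,a_h).\tag{2}$$

### 2.2 Assumptions

**Assumption 1 (Bounded heterogeneity).** There is a nominal MDP $\mathcal M_0=(\mu_0,P_0,r_0)$, with $|r_0|\le1$ and all states reachable, such that every agent satisfies, entrywise,

$$|P-P_0|\le\zeta P_0,\qquad |\mu-\mu_0|\le\zeta\mu_0,\qquad |r-r_0|\le\varepsilon .$$

We write $\mathbb B(\zeta,\varepsilon)$ for this set of MDPs. The relative measure of transition heterogeneity follows [4].

A policy class is *regular* if it is positive and each $\log\pi(a|s;\cdot)$ has bounded derivatives of orders one to three. This implies the policy regularity assumption of [1]. Our constructions are regular. Our lower bounds need only differentiability.

## 3 Objective and algorithm

### 3.1 The meta-objective and its bias

A *scheme* consists of a differentiable policy class of any dimension, an initialization $\theta^0$ and a step size $\alpha\ge0$. An agent with MDP $\mathcal M$ runs $\theta^{t+1}=\theta^t+\alpha\nabla J_{\mathcal M}(\theta^t)$ and is left with

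$$\operatorname{gap}_\nu(\mathcal M):=J^\star_{\mathcal M}-J_{\mathcal M}(\theta^\nu).$$

A *population* is a distribution $\mathcal D$ over MDPs. For $\nu=1$ and $\mathcal D$ uniform on $n$ agents, minimizing the expected gap over $\theta^0$ is the problem of [1].

**Definition 1 (Heterogeneity bias after $\nu$ steps).**

$$\mathcal B_\nu(\zeta,\varepsilon):=\sup_{\mathcal M_0}\ \sup_{\mathcal D\text{ on }\mathbb B(\zeta,\varepsilon)}\ \inf_{\text{schemes}}\ \mathbb E_{\mathcal M\sim\mathcal D}\operatorname{gap}_\nu(\mathcal M),$$

where $\mathcal M_0$ ranges over nominal MDPs of horizon $H$ and any size.

The scheme may depend on the population, so this is the error that remains after perfect meta-training and perfect architecture design.

**Theorem 1 (Exact order of the bias).** Let $1\le\nu\le H-1$, $0\le\zeta\le1/(4L)$ and $0\le\varepsilon\le1$. Then

$$\Big(\frac{c\,\zeta}{\nu^2}\Big)^{\nu}(\varepsilon+\zeta)\ \le\ \mathcal B_\nu(\zeta,\varepsilon)\ \le\ 2L\,(8L^2\zeta)^\nu\,(\varepsilon+L\zeta).$$

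Each step thus contributes exactly one factor of $\zeta$. The two bounds follow from Theorems 2 and 3.

### 3.2 A planning layer

Take a positive policy $\pi$ and $u\in\mathbb R^{\mathcal S\times\mathcal A}$. Let $d_0^\pi$ be the visitation probabilities in $\mathcal M_0$, and put $w(s,a):=\sqrt{d_0^\pi(s)\pi(a|s)}$. Define the pseudo-reward

$$\tilde r(s,a):=\frac{u(s,a)}{w(s,a)}-\sum_{a'}\pi(a'|s)\frac{u(s,a')}{w(s,a')}.$$

Soft backward induction in the nominal model then defines a new policy $\Phi(\pi,u)$:

$$\tilde Q=\tilde r+P_0\tilde V,\qquad \tilde V(s)=\log\sum_a\pi(a|s)e^{\tilde Q(s,a)},\qquad \Phi(\pi,u)(a|s)=\pi(a|s)e^{\tilde Q(s,a)-\tilde V(s)}.$$

The map $\Phi$ is smooth, its values are positive policies, and $\Phi(\pi,0)=\pi$. For an agent's MDP, let $\Delta(\pi):=\max_s\,(V^\star-V^\pi)(s)$.

**Lemma 1 (One-step contraction).** Let $\mathcal M\in\mathbb B(\zeta,\varepsilon)$ with $\zeta\le1/(4L)$, and let $\lambda:=d^\pi/d_0^\pi$. Then $\nabla_uJ(\Phi(\pi,u))|_{u=0}=w\lambda A^\pi$. For $\eta>0$, the policy $\pi^+:=\Phi(\pi,\eta\,w\lambda A^\pi)$ satisfies

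$$\Delta(\pi^+)\le 8L^2\zeta\,\Delta(\pi)+\frac{2L}{\eta}\log\frac1{\min_{s,a}\pi(a|s)}.$$

*Proof sketch.* The gradient step writes $\lambda A^\pi$ into the planner's reward. The advantage is a shaped version of the agent's true reward, so the planner errs only because $P\neq P_0$ and $\lambda\ne1$. Both errors multiply $V^\star-V^\pi$.

### 3.3 The algorithm

**Theorem 2 (Upper bound).** For every $\mathcal M_0$, $\nu\ge1$, $\alpha>0$ and $\delta>0$, there is a regular policy class of dimension $\nu|\mathcal S||\mathcal A|$ with the following property. With initialization $0$ and step size $\alpha$, for all $\zeta\le1/(4L)$, $\varepsilon\le2$ and $\mathcal M\in\mathbb B(\zeta,\varepsilon)$,

$$\operatorname{gap}_\nu(\mathcal M)\le 2L(8L^2\zeta)^\nu(\varepsilon+L\zeta)+\delta .$$

The class is a stack of $\nu$ planning layers, gated so that step $t$ writes to layer $t$. When $\zeta=0$, one step is $\delta$-optimal for all reward functions in the ball simultaneously.

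The nominal model need not be known in advance.

**Algorithm 1.**
1. Each of $n$ agents runs $N$ episodes of a common positive policy and uploads its visit counts and reward sums.
2. The server adds them and forms the empirical MDP $\widehat{\mathcal M}$, with rewards clipped to $[-1,1]$.
3. The server broadcasts $\widehat{\mathcal M}$, which specifies the class of Theorem 2.
4. Any agent, old or new, takes $\nu$ policy-gradient steps from $0$.

Let $p_{\min}$ be the smallest nonzero probability that an episode of the common policy in $\mathcal M_0$ contains a given pair $(s,a)$ or triple $(s,a,s')$.

**Corollary 1 (Rates).** Let Assumption 1 hold with $\varepsilon\le1$. For $\delta'\in(0,1)$, set

$$\beta:=\sqrt{\frac{4\log(6|\mathcal S|^2|\mathcal A|/\delta')}{nNp_{\min}}},$$

and suppose $\zeta+\beta\le1/(12L)$. With probability at least $1-\delta'$, every $\mathcal M\in\mathbb B(\zeta,\varepsilon)$ has

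$$\operatorname{gap}_\nu(\mathcal M)\le6L\big(24L^2(\zeta+\beta)\big)^\nu\big(\varepsilon+L(\zeta+\beta)\big)+\delta .$$

The training data enter only through $nN$, which is a linear speedup in the number of agents.

## 4 Lower-bound analysis

**Definition 2 (Evaluation rules).** An *evaluation* of $\pi$ returns the exact tables $d^\pi$ and $Q^\pi$. A *$\nu$-evaluation rule* chooses policies $\pi^0,\dots,\pi^\nu$, each a measurable function of the evaluations of its predecessors, and outputs $\pi^\nu$.

By (1), every scheme is such a rule. So are natural policy gradient, exact TRPO and PPO updates, and learned optimizers fed with exact gradients. Randomized rules are covered by conditioning on their seed.

### 4.1 The hard population

There are $\nu+1$ layers, indexed here by the number $k=\nu,\dots,0$ of remaining transitions. Each has $4m$ states $(i,j)\in[m]\times\{0,1,2,3\}$. The actions are $a=\pm1$, and the initial distribution is uniform on layer $\nu$.

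Let $e_j:=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$. View $z\in\mathbb R^{2m}$ as $m$ blocks $z_i\in\mathbb R^2$. Define $E:\mathbb R^{2m}\to\mathbb R^{4m}$ and $D:\mathbb R^{4m}\to\mathbb R^m$ by

$$(Ez)(i,j):=\langle e_j,z_i\rangle,\qquad (DV)_i:=\sum_j(-1)^jV(i,j).$$

Let $W_0\in\mathbb R^{2m\times1}$ and $W_1,\dots,W_\nu\in\mathbb R^{2m\times m}$ have independent $\mathcal N(0,1)$ entries. Rewards are paid only in layer $0$. The rewards there and the transition matrices out of layer $k\ge1$ are

$$r(\cdot,a)=a\,\frac{\varepsilon}{\rho}\,EW_0,\qquad P_{k,a}=\frac1{4m}\Big(\mathbf 1\mathbf 1^\top+a\,\frac\zeta\rho\,EW_kD\Big),\tag{3}$$

where $\rho\ge1$ is chosen later. Rows sum to one because $D\mathbf 1=0$.

Let $\Omega$ be the event that all entries of $EW_0$ and of every $EW_kD$ lie in $[-\rho,\rho]$. On $\Omega$, (3) is an MDP in $\mathbb B(\zeta,\varepsilon)$ around the nominal MDP with uniform transitions and zero rewards. The population is the law of (3) conditioned on $\Omega$.

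For a policy, let $b_k\in[-1,1]^{4m}$ be its mean action in layer $k$. Put $B_k:=D\operatorname{diag}(b_k)E$ and $\kappa_k:=\frac\varepsilon\rho(\frac{\zeta}{4m\rho})^k$. Backward and forward induction give

$$\begin{aligned}
Q_k^\pi(\cdot,a)&=\operatorname{mean}(V^\pi_{k-1})\mathbf 1+a\kappa_kEW_kv_{k-1},\qquad v_k:=B_kW_kv_{k-1},\\
d^\pi_{k-1}&=\tfrac1{4m}\big(\mathbf 1+\tfrac\zeta\rho D^\top W_k^\top E^\top\operatorname{diag}(b_k)d^\pi_k\big),
\end{aligned}\tag{4}$$

where $v_{-1}:=1$, $V_{-1}:=0$ and $DV^\pi_k=\kappa_kv_k$. An evaluation therefore uses each $W_k$ through one right product and at most one left product.

The optimal values follow the same recursion with a nonlinearity:

$$Q_k^\star(\cdot,a)=\operatorname{mean}(V^\star_{k-1})\mathbf 1+a\kappa_kEW_ky_{k-1},\qquad y_k:=\varphi(W_ky_{k-1}),\quad y_{-1}:=1.\tag{5}$$

Here $\varphi$ acts on each block by

$$\varphi(z_i):=\sum_{j=0}^3(-1)^j|\langle e_j,z_i\rangle| .$$

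Let $\varsigma^2:=\mathbb E\,\varphi(Z)^2>0$ for $Z\sim\mathcal N(0,I_2)$.

### 4.2 Per-evaluation progress and the lower bound

Fix a rule. Formulas (4) and (5) make sense outside $\Omega$, so we extend the rule measurably and work with unconditioned Gaussian matrices. A superscript $t$ refers to $\pi^t$. Define

$$\hat y_{t-1}:=\frac{y_{t-1}}{\|y_{t-1}\|},\qquad \mathcal R_t:=\operatorname{span}(v^0_{t-1},\dots,v^{t-1}_{t-1}),\qquad \tau_t:=\|\Pi_{\mathcal R_t}\hat y_{t-1}\|,$$

where $\Pi$ denotes orthogonal projection. Almost surely $y_{t-1}\ne0$, and $\tau_0=0$.

Acting well in layer $t$ requires knowing $W_t\hat y_{t-1}$. The overlap $\tau_t$ measures how much of the direction $\hat y_{t-1}$ the first $t$ evaluations have probed.

**Lemma 2 (What $t$ evaluations reveal).** Let $0\le t\le\nu$. On an extended probability space there exist:

- a $\sigma$-algebra $\mathcal H$ with respect to which $\pi^t$ is measurable;
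- standard Gaussian vectors $x,g\in\mathbb R^{2m}$, with $x$ being $\mathcal H$-measurable and $g$ independent of $\mathcal H$;
- an $\mathcal H$-measurable subspace $\mathcal U\subset\mathbb R^m$ of dimension at most $2t+1$;
- a random vector $\ell$ with $\mathbb E\|\ell\|^2\le2t$,

such that, on the event $\{\tau_t\le\frac12\}$,

$$W_t\hat y_{t-1}=\tfrac12x+\tfrac{\sqrt3}2g+\ell,\qquad \mathcal R_{t+1}\subset\mathcal U+\operatorname{span}(B^t_tg).$$

**Lemma 3 (One layer per evaluation).** Let $0\le t<\nu$. Outside an event of probability at most $C(\nu/m+m^{-1/3})$, the inequality $\tau_t\le\frac12$ implies

$$\tau_{t+1}\le\tfrac12\qquad\text{and}\qquad\|y_t\|\ge0.8\,\varsigma\sqrt m\,\|y_{t-1}\|.$$

*Proof sketch.* The policy is fixed before $g$ is seen, so the new probe is affine in $g$. The four directions $e_j$ make $\varphi$ orthogonal to all cubic polynomials. Consequently, only a small part of $\varphi(\frac12x+\frac{\sqrt3}2g)$ is affine in $g$, even with coefficients that depend on $x$.

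**Theorem 3 (Lower bound).** Let $\nu\ge1$, $\delta\in(0,\frac12]$ and $\zeta,\varepsilon\in(0,1]$. For suitable $\rho$ and $m=O((\nu/\delta)^3)$, every $\nu$-evaluation rule satisfies

$$J^\star-J(\pi^\nu)\ge\varepsilon\Big(\frac{c\,\delta^2\zeta}{\nu^2}\Big)^\nu$$

with probability at least $1-\delta$ over the population of Section 4.1.

## 5 Unrestricted heterogeneity

Convergence of meta-training needs no heterogeneity assumption [1]. The next theorem shows that useful adaptation does need one.

**Theorem 4 (No fixed number of steps is universal).** For every $\nu\ge1$ and $\delta\in(0,\frac12]$, there is a population of two-action MDPs of horizon $(\nu/\delta)^{O(\nu)}$ such that:

1. all agents have the same reward, equal to one at a terminal goal and zero elsewhere;
2. every agent has $J^\star\ge1-\delta$;
3. every scheme has $\mathbb E\,J(\theta^\nu)\le\delta$.

In [1] the policy Hessian is the costly part of training. At deployment, it holds the information that these gradients lack.

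**Proposition 1 (One Hessian suffices).** Fix any population. For Lebesgue-almost every policy $\pi$, an optimal policy of almost every agent can be computed from the gradient and Hessian of its return at $\pi$ in the tabular parametrization.

## 6 Adaptation regimes

**(R1) Log-linear policies.** The nonlinearity of the planning layer is necessary for the one-step rate.

**Proposition 2.** Let $H\ge2$ and $\zeta,\varepsilon\le1$. There are four agents satisfying Assumption 1 whose average one-step gap is at least $\max(\varepsilon,\zeta)/8$ for every log-linear class, initialization and step size.

Taking $\alpha=0$ gives the same bound for a shared policy.

**(R2) Small steps.** Suppose the policy scores have norm at most $G$. Consider two agents that make one decision $a=\pm1$, with rewards $\varepsilon a$ and $-\varepsilon a$. Each step moves the parameter by at most $\alpha\varepsilon G$ and changes a return by at most $\alpha\varepsilon^2G^2$. The average gap is therefore at least $\varepsilon(1-\nu\alpha G^2\varepsilon)$. Improving on first order requires $\alpha G^2\gtrsim1/(\nu\varepsilon)$.

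**(R3) Finitely many agents.** The hard populations are continuous, which models agents unseen in training. The bounds on expected gaps also hold for finite populations, up to any prescribed error, once upper bounds on $\alpha$ and the regularity constants are fixed.

Indeed, $d^\pi Q^\pi$ is polynomial in $(\mathcal M,\pi)$. By (1), $J$ and $\nabla J$ are then Lipschitz in $(\mathcal M,\theta)$, with constants independent of the parameter dimension. Hence $\operatorname{gap}_\nu$ is Lipschitz in $\mathcal M$, uniformly over these schemes. It suffices to approximate $\mathcal D$ in Wasserstein distance by the uniform distribution on $n$ agents.

## 7 Conclusion

With the best architecture, each exact policy-gradient step multiplies the worst-case heterogeneity bias by one factor of the transition heterogeneity, and no architecture does better. One step handles arbitrary differences in rewards. No fixed number of steps handles arbitrary differences in dynamics.

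The results have three limitations. First, the two sides of Theorem 1 differ by a factor $L^{O(\nu)}$, and we do not know whether Theorem 4 holds at a horizon polynomial in $\nu$. Second, the upper bound uses relative heterogeneity, and its policy class can have very large regularity constants. Third, as in the objective of [1], adaptation uses exact gradients. We do not bound the samples needed to approximate them, and our lower bounds do not apply to agents that use their raw transitions.

## Appendix A. Proofs

### A.1 Proof of Lemma 1 (one-step contraction)

*Step 1: the gradient.* Differentiate $\Phi$ at $u=0$ in a direction $\dot u$. The pseudo-reward has mean zero under $\pi(\cdot|s)$, so backward induction shows that the derivative of $\tilde V$ vanishes. The derivative of $\log\Phi$ therefore equals that of $\tilde r$. By (1), the derivative of $J$ is

$$\sum_{s,a}d^\pi\pi A^\pi\,\frac{\dot u}w=\langle w\lambda A^\pi,\dot u\rangle .$$

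At $u=\eta w\lambda A^\pi$, the pseudo-reward is $\tilde r=\eta\lambda A^\pi$.

*Step 2: likelihood ratios.* The probability of any path under $\mathcal M$, divided by its probability under $\mathcal M_0$, lies in $[(1-\zeta)^L,(1+\zeta)^L]\subset[\frac34,\frac43]$. Hence $\lambda\ge\frac34$ and $|\lambda-1|\le\frac43L\zeta$.

*Step 3: shaping.* Let $U:=V^\star-V^\pi$, so $0\le U\le\Delta(\pi)$. Since $A^\pi=A^\star+U-PU$,

$$\lambda A^\pi=\lambda A^\star+(U-P_0U)+e,\qquad e:=(\lambda-1)(U-PU)+(P_0-P)U.\tag{6}$$

The rows of $P_0-P$ sum to zero and have $\ell_1$ norm at most $\zeta$. Thus $|e|\le(\frac43L+\frac12)\zeta\Delta(\pi)\le2L\zeta\Delta(\pi)$.

*Step 4: comparison.* Fix a starting state $s$, and let $\mathbb E_0$ denote expectation under the nominal dynamics. By the Gibbs variational principle and backward induction, $\pi^+$ maximizes

$$\mathbb E_0^{\pi'}\sum_h\big[\eta\lambda A^\pi-\log(\pi'/\pi)\big]$$

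over $\pi'$. Compare $\pi^+$ with a deterministic optimal policy $\pi^\star$ of $\mathcal M$, and use nonnegativity of the KL divergence. This gives

$$\mathbb E_0^{\pi^+}\sum_h\lambda A^\pi\ \ge\ \mathbb E_0^{\pi^\star}\sum_h\lambda A^\pi-\frac L\eta\log\frac1{\min\pi}.$$

Insert (6). The terms $U-P_0U$ telescope to $U(s)$ on both sides. Moreover $A^\star\le0$, with equality along $\pi^\star$. Therefore

$$\mathbb E_0^{\pi^+}\sum_h\lambda|A^\star|\le4L^2\zeta\Delta(\pi)+\frac L\eta\log\frac1{\min\pi}.$$

By (2), $(V^\star-V^{\pi^+})(s)=\mathbb E^{\pi^+}\sum_h|A^\star|$. By Step 2, this is at most $(4/3)^2<2$ times the left side. ∎

### A.2 Proof of Theorem 2 (upper bound)

Let $\mathbb K:=\mathbb B(1/(4L),2)$, a compact set, and let $\delta_0:=\delta/(2(\nu+1)(2L)^\nu)$.

*Step 1: an ideal iteration.* For any policy, $V^\pi-V_0^\pi$ is the expected sum under $\mathcal M$ of $r-r_0+(P-P_0)V_0^\pi$. Its absolute value is thus at most $L(\varepsilon+L\zeta)$. Choose a positive $\pi^0$ that is $\delta_0$-optimal in $\mathcal M_0$ from every state. Then

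$$\Delta(\pi^0)\le2L(\varepsilon+L\zeta)+\delta_0 .$$

Obtain $\pi^t$ from $\pi^{t-1}$ by Lemma 1 with parameter $\eta_t$. The policy $\pi^{t-1}$ is positive and continuous in $\mathcal M$, so its entries are bounded below on $\mathbb K$. We can therefore choose $\eta_t$, independently of $\mathcal M$, so that the additive term in Lemma 1 is at most $\delta_0$. Since $8L^2\zeta\le2L$,

$$\Delta(\pi^\nu)\le2L(8L^2\zeta)^\nu(\varepsilon+L\zeta)+\delta/2.\tag{7}$$

*Step 2: stacking.* Let $\Psi(u_1,\dots,u_\nu)$ be the policy obtained from $\pi^0$ by applying $\Phi(\cdot,\sqrt{\eta_t/\alpha}\,u_t)$ for $t=1,\dots,\nu$. Define successively

$$\bar u_t:=\alpha\nabla_{u_t}(J\circ\Psi)(\bar u_1,\dots,\bar u_{t-1},0,\dots,0).$$

By Lemma 1 and $\Phi(\pi,0)=\pi$, we have $\bar u_t=\sqrt{\alpha\eta_t}\,w\lambda A^{\pi^{t-1}}$, with $w$ and $\lambda$ taken at $\pi^{t-1}$. Hence $\Psi(\bar u_1,\dots,\bar u_t,0,\dots,0)=\pi^t$.

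Call $\mathcal M$ *flat* if $\max_\pi J-\min_\pi J<\delta$. The theorem is trivial for flat MDPs. The others form a compact set $\mathbb K'\subset\mathbb K$. On $\mathbb K'$ no advantage function vanishes identically, since (2) would then give all policies the same return. By continuity, each $\|\bar u_t\|$ is bounded above and away from zero on $\mathbb K'$.

*Step 3: gating.* Let $\chi$ be a smooth $[0,1]$-valued function that equals $1$ near the origin and $0$ outside the unit ball. Let $\operatorname{cl}$ be a smooth, compactly supported map that equals the identity on a centered ball containing all the $\bar u_t$ in its interior. For $K\ge1$ and $\theta=(\theta_1,\dots,\theta_\nu)$, put

$$u_t(\theta):=\big(1-\chi(\theta_{t-1})\big)\operatorname{cl}\Big(\big[K\chi(\theta_t)+K^{-1}(1-\chi(\theta_t))\big]\theta_t\Big),$$

omitting the first factor when $t=1$. The policy class is $\theta\mapsto\Psi(u(\theta))$. The map $u(\theta)$ is bounded and has bounded derivatives of all orders, and $\log\Psi$ is smooth. So the class is regular.

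*Step 4: gradient ascent follows the ideal iteration.* We claim that after $t$ steps from $0$,

$$\theta_j=K(\bar u_j+o(1))\quad(j\le t),\qquad\theta_j=0\quad(j>t),$$

where $o(1)\to0$ as $K\to\infty$, uniformly on $\mathbb K'$.

Assume the claim for some $t<\nu$. For large $K$ we have $\|\theta_j\|>1$ for all $j\le t$. In a neighborhood of the current iterate, therefore,

$$u_j=\theta_j/K\quad(j\le t),\qquad u_{t+1}=K\theta_{t+1},\qquad u_j=0\quad(j>t+1).$$

The next step changes the first $t$ blocks by $O(1/K)$ and leaves the blocks beyond $t+1$ at zero. It sets

$$\theta_{t+1}=\alpha K\nabla_{u_{t+1}}(J\circ\Psi)=K(\bar u_{t+1}+o(1)),$$

by uniform continuity on compact sets. This proves the claim.

The final policy thus converges to $\pi^\nu$ uniformly on $\mathbb K'$. Choose $K$ so large that their returns differ by at most $\delta/2$, and apply (7). ∎

### A.3 Proof of Corollary 1 (rates)

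There are at most $3|\mathcal S|^2|\mathcal A|$ pooled counts of initial states, pairs and triples. Each is a sum of independent Bernoulli variables. By Step 2 of A.1, its mean is either zero or at least $\frac34nNp_{\min}$. The multiplicative Chernoff bound shows that, with probability at least $1-\delta'$, all counts are within a factor $1\pm\beta$ of their means.

The ratio of the mean counts of $(s,a,s')$ and $(s,a)$ is a convex combination of the agents' transition probabilities. So for every $\mathcal M\in\mathbb B(\zeta,\varepsilon)$, the kernels $P$ and $\widehat P$ have the same support. On it, both $P/\widehat P$ and $\widehat P/P$ are at most

$$\frac{(1+\zeta)(1+\beta)}{(1-\zeta)(1-\beta)}\le1+3(\zeta+\beta).$$

The same holds for $\mu$ and $\hat\mu$, and $|r-\hat r|\le2\varepsilon$. Apply Theorem 2 around $\widehat{\mathcal M}$ with radii $3(\zeta+\beta)$ and $2\varepsilon$. ∎

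### A.4 Proof of Lemma 2 (what $t$ evaluations reveal)

Condition on all $W_k$ with $k\ne t$. Write $W:=W_t$ and $y:=\hat y_{t-1}$, which is now a fixed unit vector. By (4), the evaluations of $\pi^0,\dots,\pi^{t-1}$ are determined by $t$ adaptively chosen right products and $t$ adaptively chosen left products with $W$. These products also determine $\pi^t$, the vector $v^t_{t-1}$, and $v^0_t,\dots,v_t^{t-1}$.

*Step 1: lazy sampling.* At any moment, let $\mathcal L$ and $\mathcal R$ be the spans of the left and right query vectors used so far. The answers determine $W-\Pi_{\mathcal L}^\perp W\Pi_{\mathcal R}^\perp$. The remaining block is conditionally a standard Gaussian matrix from $\mathcal R^\perp$ to $\mathcal L^\perp$. This follows by induction, because each new answer reveals one row or column of that block in a suitable orthonormal basis.

We may therefore generate $W$ as the queries arrive, skipping any query already in the current span. Subscripts in parentheses denote the spans just before a query.

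- For a right query with new unit direction $q_j\perp\mathcal R$, draw a fresh standard Gaussian $\xi_j$ and set $\Pi^\perp_{\mathcal L_{(j)}}Wq_j=\Pi^\perp_{\mathcal L_{(j)}}\xi_j$.
- For a left query with new unit direction $p_l\perp\mathcal L$, draw a fresh standard Gaussian $\omega_l$ and set $\Pi^\perp_{\mathcal R_{(l)}}W^\top p_l=\Pi^\perp_{\mathcal R_{(l)}}\omega_l$.

At the end, $\mathcal R=\mathcal R_t$, $\dim\mathcal L\le t$, and

$$W=\sum_j\Pi^\perp_{\mathcal L_{(j)}}\xi_jq_j^\top+\sum_lp_l\omega_l^\top\Pi^\perp_{\mathcal R_{(l)}}+\Pi^\perp_{\mathcal L}\widetilde W\Pi^\perp_{\mathcal R},\tag{8}$$

where $\widetilde W$ is a fresh standard Gaussian matrix.

*Step 2: the remainder.* Let $a_j:=\langle q_j,y\rangle$, so that $\sum_ja_j^2=\tau_t^2$. By (8),

$$Wy=\sum_ja_j\xi_j+\widetilde W\Pi^\perp_{\mathcal R}y+\ell,$$

$$\ell:=-\sum_ja_j\Pi_{\mathcal L_{(j)}}\xi_j+\sum_l\langle\omega_l,\Pi^\perp_{\mathcal R_{(l)}}y\rangle p_l-\Pi_{\mathcal L}\widetilde W\Pi^\perp_{\mathcal R}y .$$

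In the order of sampling, the terms of $\ell$ are martingale differences. Their conditional second moments are at most $ta_j^2$, $1$ and $t(1-\tau_t^2)$, respectively. Hence $\mathbb E\|\ell\|^2\le2t$.

*Step 3: the vectors $x$ and $g$.* Draw fresh standard Gaussian vectors $\xi',g$ and a fresh standard Gaussian matrix $W'$. If $\tau_t>\frac12$, take $\widetilde W=W'$. Otherwise let $q:=\Pi^\perp_{\mathcal R}y/\sqrt{1-\tau_t^2}$ and take

$$\widetilde W=\frac{\sqrt{1/4-\tau_t^2}\;\xi'+\frac{\sqrt3}2g}{\sqrt{1-\tau_t^2}}\;q^\top+W'(I-qq^\top).$$

In both cases $\widetilde W$ has the required conditional law. Let $\mathcal H$ be generated by the other matrices and all the sampled variables except $g$.

Put $a_j':=a_j\mathbf 1\{\sum_{i\le j}a_i^2\le\frac14\}$ and

$$\tfrac12x:=\sum_ja_j'\xi_j+\Big(\tfrac14-\sum_ja_j'^2\Big)^{1/2}\xi'.$$

Each coefficient is determined before its Gaussian vector is drawn, and the squares of the coefficients sum to $\frac14$. Successive conditioning gives $\mathbb E\exp(\langle h,x\rangle-\|h\|^2/2)=1$ for every $h$. So $x$ is standard Gaussian. On $\{\tau_t\le\frac12\}$ we have $a'_j=a_j$, and Step 2 becomes $Wy=\frac12x+\frac{\sqrt3}2g+\ell$.

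*Step 4: the subspace.* By (8) and Step 3, $Wv^t_{t-1}=h+\sigma\Pi^\perp_{\mathcal L}g$ for an $\mathcal H$-measurable vector $h$ and scalar $\sigma$. Writing $B:=B_t^t$,

$$v_t^t=Bh-\sigma B\Pi_{\mathcal L}g+\sigma Bg.$$

Take $\mathcal U:=\operatorname{span}(v_t^0,\dots,v_t^{t-1},Bh)+B\mathcal L$. ∎

### A.5 Proof of Lemma 3 (one layer per evaluation)

Use Lemma 2, and set $z:=\frac12x+\frac{\sqrt3}2g$ and $B:=B^t_t$.

*Step 1: $\varphi$ has no Hermite terms of degree below four.* Rotating its argument by $\pi/4$ changes the sign of $\varphi$. Its angular Fourier frequencies are therefore congruent to $4$ modulo $8$. A polynomial of degree at most three has only frequencies of absolute value at most three. Hence the Hermite expansion is $\varphi=\sum_{k\ge4}\varphi_k$.

*Step 2: the affine part is small.* Write $\varphi(z_i)=f_i+\psi_i$, where

$$f_i:=\mathbb E[\varphi(z_i)\mid x_i]+\big\langle\mathbb E[\varphi(z_i)g_i\mid x_i],\,g_i\big\rangle$$

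is the part of Hermite degree at most one in $g_i$. By the Hermite addition formula, the part of $\varphi_k(z_i)$ of degree $l$ in $g_i$ has second moment $\binom kl(\frac34)^l(\frac14)^{k-l}\,\mathbb E\varphi_k^2$. Therefore

$$\mathbb Ef_i^2=\sum_{k\ge4}\frac{1+3k}{4^k}\,\mathbb E\varphi_k^2\le\frac{13}{256}\varsigma^2<\frac{\varsigma^2}{16}.$$

The pairs $(x_i,g_i)$ are i.i.d., and $\varphi(z_i)$ and $f_i$ have finite fourth moments. By Chebyshev's inequality, except with probability $C/m$,

$$\|\varphi(z)\|\ge0.9\,\varsigma\sqrt m,\qquad\|f\|\le0.25\,\varsigma\sqrt m.\tag{9}$$

*Step 3: the rest is almost orthogonal to the probes.* Condition on $\mathcal H$. The pairs $(g_i,\psi_i)$ are independent, with $\mathbb E\psi_i=0$ and $\mathbb E[\psi_ig_i]=0$. Since $\varphi$ is $4$-Lipschitz, $|\psi_i|\le C(1+\|g_i\|)$. In particular,

$$\mathbb E\|\Pi_{\mathcal U}\psi\|^2\le C\dim\mathcal U\le C\nu.$$

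The remaining probe direction is $Yg$, where $Y:=\Pi^\perp_{\mathcal U}B$. If $Y=0$ there is no such direction. Otherwise write $\langle\psi,Yg\rangle=\sum_{i,k}X_{ik}$, where $X_{ik}:=\psi_i\langle Y_{ik},g_k\rangle$ and $Y_{ik}\in\mathbb R^2$ are the blocks of $Y$.

Every $X_{ik}$ has mean zero, including those with $i=k$. Each is uncorrelated with all other terms except possibly $X_{ki}$. Thus

$$\mathbb E\langle\psi,Yg\rangle^2\le C\|Y\|_F^2.$$

We also need $\|Yg\|$ not to be too small. If $\sigma_i$ are the singular values of $Y/\|Y\|_F$, then for $s>0$,

$$\mathbb E\exp\Big(-\frac{\|Yg\|^2}{2s^2\|Y\|_F^2}\Big)=\prod_i\Big(1+\frac{\sigma_i^2}{s^2}\Big)^{-1/2}\le s .$$

So $\Pr(\|Yg\|\le s\|Y\|_F)\le\sqrt e\,s$. Taking $s=m^{-1/3}$ and using Chebyshev's inequality,

$$\Pr\Big(\frac{|\langle\psi,Yg\rangle|}{\|Yg\|}>0.025\,\varsigma\sqrt m\Big)\le\sqrt e\,s+\frac C{s^2m}\le Cm^{-1/3}.$$

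Together with Markov's inequality for $\Pi_{\mathcal U}\psi$, this gives

$$\|\Pi_{\mathcal U+\operatorname{span}(Bg)}\psi\|\le0.05\,\varsigma\sqrt m,\tag{10}$$

except with probability $C(\nu/m+m^{-1/3})$.

*Step 4: conclusion.* Except with probability $C\nu/m$, we have $\|\varphi(z+\ell)-\varphi(z)\|\le4\|\ell\|\le0.1\,\varsigma\sqrt m$. If $\tau_t\le\frac12$, then $y_t=\|y_{t-1}\|\,\varphi(z+\ell)$ by homogeneity. Lemma 2, (9) and (10) now give

$$\|\varphi(z+\ell)\|\ge0.8\,\varsigma\sqrt m,\qquad\|\Pi_{\mathcal R_{t+1}}\varphi(z+\ell)\|\le0.4\,\varsigma\sqrt m .$$

Both claims follow. ∎

### A.6 Proofs of Theorem 3 (lower bound) and Theorem 1

*Step 1: iteration.* Start from $\tau_0=0$ and apply Lemma 3 for $t=0,\dots,\nu-1$. Except with probability $C\nu(\nu/m+m^{-1/3})$,

$$\tau_\nu\le\tfrac12,\qquad\|y_{\nu-1}\|\ge(0.8\,\varsigma\sqrt m)^\nu .$$

*Step 2: loss at the first decision.* Let $b$ be the mean action of $\pi^\nu$ in layer $\nu$. On $\Omega$, the gap is at least the expected value of $|A^\star|$ at the first decision, by (2). By (5),

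$$J^\star-J(\pi^\nu)\ge\kappa_\nu\|y_{\nu-1}\|\,X,\qquad X:=\frac{\|EW_\nu\hat y_{\nu-1}\|_1-\langle b,EW_\nu\hat y_{\nu-1}\rangle}{4m}.$$

Apply Lemma 2 with $t=\nu$, and let $z=\frac12x+\frac{\sqrt3}2g$. On $\{\tau_\nu\le\frac12\}$,

$$4mX\ge\|Ez\|_1-\tfrac12\|Ex\|_1-\tfrac{\sqrt3}2\langle b,Eg\rangle-8\sqrt m\,\|\ell\| .$$

Both $\|Ez\|_1$ and $\|Ex\|_1$ have mean $4m\sqrt{2/\pi}$ and variance at most $Cm$. Since $g$ is independent of $b$, the inner product has mean zero and variance at most $Cm$. As $\frac12\sqrt{2/\pi}>0.39$, the event $\{\tau_\nu\le\frac12,\ X<\frac13\}$ has probability at most $C\nu/m$.

*Step 3: parameters.* Take $m=\lceil C(\nu/\delta)^3\rceil$, so that the exceptional events have total probability at most $\delta/2$. The event $\Omega$ involves at most $8m^2\nu$ standard Gaussian variables up to sign. Hence $\rho:=\sqrt{2\log(32m^2\nu/\delta)}$ gives $\Pr(\Omega)\ge1-\delta/2$.

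Conditionally on $\Omega$, with probability at least $1-\delta$,

$$J^\star-J(\pi^\nu)\ge\frac{\varepsilon}{3\rho}\Big(\frac{0.2\,\varsigma\,\zeta}{\rho\sqrt m}\Big)^\nu\ge\varepsilon\Big(\frac{c\,\delta^2\zeta}{\nu^2}\Big)^\nu .$$

The last step uses $\rho^{\nu+1}\le\rho^{2\nu}$ and $\rho^2\sqrt m\le C(\nu/\delta)^2$. This proves Theorem 3.

*Step 4: Theorem 1.* The upper bound follows from Theorem 2 as $\delta\to0$. The lower bound is trivial for $\zeta=0$. If $\varepsilon\ge\zeta>0$, use Theorem 3 with $\delta=\frac12$.

If $\varepsilon<\zeta$, use Theorem 3 with reward radius $\zeta$ instead. Replace each final reward $r$ by a transition to terminal states paying $\pm1$, with probabilities $(1\pm r)/2$. The resulting MDPs have horizon $\nu+1$ and lie in $\mathbb B(\zeta,0)$. Returns are unchanged, and the new evaluations can be computed from the old ones.

In both cases, pad to horizon $H$ with zero-reward layers. Every scheme then has expected gap at least $\frac12\max(\varepsilon,\zeta)\,(c\zeta/(4\nu^2))^\nu$. Decreasing $c$ gives the stated bound. ∎

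### A.7 Proof of Theorem 4 (no fixed number of steps is universal)

We prove the third claim with $7\delta$ in place of $\delta$, which suffices after rescaling.

*Step 1: copies in series.* Take the population of Theorem 3 with $\zeta=1$ and $\varepsilon=\delta^2$, and let $\Gamma$ be the gap it guarantees. Draw $T:=\lceil4\Gamma^{-1}\log(1/\delta)\rceil$ independent copies, with returns $J_1,\dots,J_T$.

Connect the copies in series. Instead of receiving the final reward $r$ of a copy, the agent continues with probability $(1+r)/2$. It then enters the next copy, or the goal after the last copy. Otherwise it enters a chain of dead states with zero reward. The return of this MDP is

$$\bar J(\pi)=\prod_{k=1}^T\frac{1+J_k(\pi)}2 .$$

The factors depend on disjoint sets of states, and $\bar V^\star>0$ on all live states. The horizon is $T(\nu+1)=(\nu/\delta)^{O(\nu)}$.

*Step 2: normalization.* Draw $\omega$ uniformly from $[0,1]$ and set

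$$Z:=\exp\Big(\delta\big(\lceil\delta^{-1}\log\bar J^\star+\omega\rceil-\omega\big)\Big)\in[\bar J^\star,e^\delta\bar J^\star].$$

Apply a Doob transform on the live states:

$$P(s'|s,a):=\bar P(s'|s,a)\frac{\bar V^\star(s')}{\bar V^\star(s)},\qquad\mu(s):=\frac{\bar\mu(s)\bar V^\star(s)}Z .$$

The rows sum to $\bar Q^\star/\bar V^\star\le1$, and $\mu$ has mass $\bar J^\star/Z\le1$. Send all missing mass to the dead states. These MDPs form the population.

The probability of every path to the goal has been multiplied by $1/Z$. Thus $J=\bar J/Z$, and $J^\star\ge e^{-\delta}\ge1-\delta$.

*Step 3: each copy remains hard.* Fix a scheme and an index $k$. Define $Z_k$ like $Z$, but with $J_k^\star$ replaced by $0$. Since $|\log(1+J_k^\star)|\le2\varepsilon$ and $\omega$ is uniform,

$$\Pr(Z\ne Z_k)\le2\varepsilon/\delta=2\delta.$$

Given $\omega$ and the other copies, gradient ascent on $\bar J/Z_k$ is a $\nu$-evaluation rule for copy $k$. It coincides with the actual run when $Z=Z_k$. By Theorem 3, the adapted policy therefore has gap at least $\Gamma$ in copy $k$ with probability at least $1-3\delta$.

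*Step 4: compounding.* By Markov's inequality, with probability at least $1-6\delta$, at least half of the copies have gap at least $\Gamma$. In that case

$$J(\theta^\nu)\le\prod_k\frac{1+J_k(\theta^\nu)}{1+J^\star_k}\le(1-\Gamma/2)^{T/2}\le\delta.$$

Since $J\le1$ always, $\mathbb EJ(\theta^\nu)\le7\delta$. ∎

### A.8 Proof of Proposition 1 (one Hessian suffices)

The return is a polynomial on the product of the action simplices. Let $\pi$ be positive. For another policy $\pi'$, define

$$a_{\pi'}(s):=\sum_a(\pi'-\pi)(a|s)\,Q^\pi(s,a),\qquad T_{\pi'}(s,s'):=\sum_a(\pi'-\pi)(a|s)\,{\Pr}^\pi(\text{later visit }s'\mid s,a).$$

The derivative of $J$ toward $\pi'$ at state $s$ is $d^\pi(s)a_{\pi'}(s)$. The mixed derivative toward $\pi'$ at $s$ and toward $\pi''$ at a later state $s'$ is $d^\pi(s)T_{\pi'}(s,s')a_{\pi''}(s')$.

Call $s'$ *active* if some first derivative at $s'$ is nonzero. For active $s'$, dividing the mixed derivative by that first derivative yields

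$$\Theta_{\pi'}(s,s'):=\frac{d^\pi(s)\,T_{\pi'}(s,s')}{d^\pi(s')}.$$

Suppose $\pi'$ differs from $\pi$ only at active states, and let $x:=d^{\pi'}/d^\pi$ on those states. Apply (2) to the reward $\mathbf 1_{s'}$ and to the true reward:

$$x(s')=1+\sum_{s\text{ active}}x(s)\,\Theta_{\pi'}(s,s'),\qquad J(\pi')-J(\pi)=\sum_{s\text{ active}}x(s)\,d^\pi(s)a_{\pi'}(s).$$

The first system is triangular in time. So the gradient and Hessian determine $J(\pi')-J(\pi)$ for all such $\pi'$.

A nonzero polynomial vanishes only on a null set. Hence, for a fixed MDP and almost every $\pi$, the derivatives at inactive states vanish identically, and $J$ does not depend on the policy at those states. Maximizing over the policies $\pi'$ above then gives an optimal policy. Fubini's theorem completes the proof. ∎

### A.9 Proof of Proposition 2 (log-linear policies)

At the initial state, the two actions lead to states $s_1$ and $s_2$. At $s_k$, action $a=\pm1$ pays $\varepsilon ax_k$. The four agents have $x\in\{(\pm1,0),(0,\pm1)\}$, and each has optimal return $\varepsilon$.

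Opposite agents have opposite gradients. In a log-linear class, the log-odds of moving to $s_1$ are affine in $\theta$. After one step they therefore equal $l\pm u$ for the first pair and $l\pm v$ for the second, for some numbers $l,u,v$.

If $l\le0$, one agent of the first pair moves to the wrong state with probability at least $\frac12$. If $l\ge0$, one agent of the second pair does. That agent loses at least $\varepsilon/2$, so the average gap is at least $\varepsilon/8$.

Using reward size $\zeta$ and converting rewards to transitions, as in Step 4 of A.6, gives the bound $\zeta/8$. ∎
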